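# On the Right-Hand Sides of the Facets of the Cut Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Rinaldi and Wolsey proved that if a facet of the cut polyhedron is written as $ax \ge b$ with relatively prime integer coefficients and $b>1$, then $b$ is even. Their proof rests on the theorem of Edmonds and Johnson on $T$-joins and on Lehman's theorem on ideal matrices. We replace it by an elementary count: for odd $b>1$, the support of the inequality has fewer minimum cuts than edges. After a standard uncrossing step, the same count shows that for $b>1$ some coefficient equals $b/2$. This gives their bound $b\le 2$ for rank facets at once. We also include their characterization of the facets with $b\le 2$.

**Keywords:** Cut polyhedron, cut dominant, minimum cut, facets, laminar families, rank inequalities

## 1 Introduction

Consider a loopless undirected graph $G=(V,E)$ with at least two nodes. For disjoint sets $X,Y\subseteq V$, write $\delta(X,Y)$ for the set of edges joining $X$ to $Y$. A *cut* is a set $\delta(S)=\delta(S,V\setminus S)$ with $\emptyset\ne S\subsetneq V$. With $\chi(F)$ standing for the incidence vector of $F$, the *cut polyhedron*, or *cut dominant*, is

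$$cut(G)=Conv\{\chi(\delta(S)) \mid \emptyset\ne S\subsetneq V\}+\mathbb{R}^E_+ .$$

Since it has full dimension, each of its facets is induced by exactly one inequality $ax\ge b$ in *minimum integer form*, meaning that the entries of $(a,b)$ are integers with greatest common divisor 1. When $a$ is a $0,1$ vector, one speaks of a *rank facet*.

Conforti, Rinaldi and Wolsey [4] proved that $b$ is even whenever $b>1$. They used this parity theorem to show that rank facets have $b\le2$, and they characterized the facets with $b\le 2$. Theirs is the only earlier proof of the parity theorem known to us; the later study [3] quotes the result from [4]. That proof produces a $T$-join meeting every minimum cut exactly once. To do so it uses the theorem of Edmonds and Johnson [8], Lehman's theorem [10], and complementary slackness.

The purpose of this note is to show that none of these tools is needed. A facet with $b>0$ must have at least as many minimum cuts as it has nonzero coefficients, and for odd $b>1$ there are too few. The proof, in Section 2, uses one identity for the weights of cuts and one double count. It involves no duality, uncrossing or induction. In Section 3 we apply the same count to find a coefficient equal to $b/2$ whenever $b>1$, and we derive the other two results of [4]. Beyond the basic notions of polyhedral theory, everything we use is proved here.

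Several of the ideas have precedents. That minimum cuts of odd weight do not cross is classical [1, 6], and laminar bases of minimum cuts are due to Cornuéjols, Fonlupt and Naddef [5]. Distributing tokens from the edges to a laminar family is the method of Jain [9]. Closest to our count are the theorem of Boyd and Pulleyblank [2] that every vertex of the subtour polytope has an edge of value 1, and its token proof by Nagarajan, Ravi and Singh [11]. In our terms, that theorem gives a coefficient $b/2$ when every single node defines a minimum cut. Conforti, Fiorini and Pashkovich [3, Lemma 15] also find such coefficients, in the facets that witness a minimal forbidden minor. Our count needs neither hypothesis.

## 2 The parity of the right-hand side

Let $ax\ge b$ be valid for $cut(G)$. Then $a\ge0$, because the recession cone is $\mathbb{R}^E_+$. If $b\le0$, the inequality follows from the constraints $x_e\ge0$, so it can induce a facet only if it is a multiple of one of them. For the rest of the note we assume $b>0$.

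Let $G_a=(V,E_a)$ be the graph formed by the edges with $a_e>0$, weighted by $a$. From here on, edges, cuts and incidence vectors refer to $G_a$. Put $d(S)=a(\delta(S))$, with $d(V)=0$. Validity says that every cut has weight at least $b$. In particular, $G_a$ is connected. The following criterion is standard.

**Observation 1** *The inequality $ax\ge b$ induces a facet if and only if the incidence vectors of the cuts of weight $b$ span $\mathbb{R}^{E_a}$.*

*Proof.* The face is generated by the cuts of $G$ of weight $b$ and by the unit rays of the edges in $E\setminus E_a$. It lies in a hyperplane that misses the origin, so it is a facet exactly when these generators span $\mathbb{R}^E$. □

**Observation 2** *Let $X$ and $Y$ be disjoint nonempty subsets of $V$.*

*a) If $d(X\cup Y)\le b$, then $a(\delta(X,Y))\ge b/2$.*

*b) If $d(X)=d(Y)=b$ and $X\cup Y\ne V$, then $a(\delta(X,Y))\le b/2$.*

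*Proof.* We have $2a(\delta(X,Y))=d(X)+d(Y)-d(X\cup Y)$, and every cut has weight at least $b$. □

Now suppose that $ax\ge b$ is in minimum integer form with $b>1$. The edges of $G_a$ cannot all have weight $b$. Fix an edge $f\in E_a$ with $a_f\ne b$, and take an endnode $r$ of $f$ as the *root*.

Call a set $S\subseteq V\setminus\{r\}$ *tight* if $d(S)=b$. Every cut of weight $b$ is $\delta(S)$ for some tight set $S$. Two sets $S$ and $T$ *overlap* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all nonempty. A family with no overlapping pair is *laminar*.

**Lemma 1** *If no edge has weight $b/2$, then every laminar family $\mathcal{L}$ of tight sets has fewer than $|E_a|$ members.*

*Proof.* For $S\in\mathcal{L}$, let $S^+$ be the smallest member of $\mathcal{L}\cup\{V\}$ that properly contains $S$. Say that $S$ *owns* the edges of $\delta(S,S^+\setminus S)$. By Observation 2a, the edges owned by $S$ have total weight at least $b/2$.

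If $S$ owns an edge $uv$ with $u\in S$, then $S$ is the largest member of $\mathcal{L}$ that contains $u$ but not $v$. So an edge has at most two owners, one for each endnode. If it has two, neither contains the other, and hence they are disjoint. By Observation 2b and the hypothesis, such a *shared* edge has weight less than $b/2$. Therefore every $S\in\mathcal{L}$ owns an unshared edge or at least two shared edges.

Give each edge one token, to be divided equally among its owners, if it has any. Every $S\in\mathcal{L}$ receives at least one token, so $|\mathcal{L}|\le|E_a|$.

The edge $f$ makes this inequality strict. If $f$ has no owner, its token is unused. If $S$ owns $f$, then $f$ is unshared and $S^+=V$, because $r$ lies in no member of $\mathcal{L}$. So $S$ owns all of $\delta(S)$. This cut has weight $b\ne a_f$, so it contains a second edge, and $S$ receives more than one token. □

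**Theorem 1 ([4, Theorem 2])** *Let $ax\ge b$ be facet-inducing for $cut(G)$ and in minimum integer form. If $b>1$, then $b$ is even.*

*Proof.* Suppose first that two tight sets $S$ and $T$ overlap. The set $R=V\setminus(S\cup T)$ contains $r$, so it is nonempty. The cut $\delta(T)$ contains the two disjoint edge sets

$$\delta(S\cap T,\,S\setminus T)\qquad\text{and}\qquad\delta(T\setminus S,\,R). \tag{1}$$

As $d(S)=d(V\setminus S)=b$, each of them has weight at least $b/2$ by Observation 2a. As $d(T)=b$, each has weight exactly $b/2$. The weights are integers, so $b$ is even.

Otherwise the family of all tight sets is laminar. By Observation 1 it has at least $|E_a|$ members. By Lemma 1 some edge has weight $b/2$, and again $b$ is even. □

## 3 Rank facets and facets with right-hand side at most 2

To apply Lemma 1 when tight sets overlap, we need a known fact. We prove it by the usual uncrossing argument, in the manner of Edmonds and Giles [7]. The root and the tight sets are as in Section 2.

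**Lemma 2 ([5])** *Let $ax\ge b$ be facet-inducing and in minimum integer form, with $b>1$. Then some laminar family of tight sets has at least $|E_a|$ members.*

*Proof.* Let $S$ and $T$ be overlapping tight sets, and let $R=V\setminus(S\cup T)$. We saw that the two sets in (1) have weight $b/2$ each. Since all weights are positive, they partition $\delta(T)$. Symmetrically, $\delta(S\cap T,T\setminus S)$ and $\delta(S\setminus T,R)$ have weight $b/2$ each and partition $\delta(S)$. Two of these four edge sets make up $\delta(S\cap T)$, and the other two make up $\delta(R)=\delta(S\cup T)$. Hence $S\cap T$ and $S\cup T$ are tight, and

$$\chi(\delta(S))+\chi(\delta(T))=\chi(\delta(S\cap T))+\chi(\delta(S\cup T)). \tag{2}$$

Let $C$ be the cone of all vectors $z=\sum_S y_S\,\chi(\delta(S))$, where $y\ge0$ and $S$ ranges over the tight sets. For fixed $z\in C$, the possible vectors $y$ form a compact set, since $b\sum_S y_S=az$. Choose one that maximizes $\sum_S y_S|S|^2$.

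The support of this $y$ is laminar. Indeed, if $S$ and $T$ in the support overlapped, we could subtract a small $\varepsilon>0$ from $y_S$ and $y_T$ and add it to $y_{S\cap T}$ and $y_{S\cup T}$. By (2) this preserves $z$, and it raises the objective by $2\varepsilon\,|S\setminus T|\,|T\setminus S|>0$.

Thus $C$ is covered by the finitely many subspaces spanned by the cuts of laminar families of tight sets. By Observation 1, $C$ has full dimension, so one of these subspaces is $\mathbb{R}^{E_a}$. □

**Theorem 2** *Let $ax\ge b$ be facet-inducing for $cut(G)$ and in minimum integer form. If $b>1$, then $a_e=b/2$ for some edge $e$.*

*Proof.* Otherwise the family given by Lemma 2 contradicts Lemma 1. □

**Corollary 1 ([4, Theorem 4])** *Every rank facet of $cut(G)$ has $b\le2$.*

*Proof.* If $b>1$, then $b/2$ is a nonzero entry of the $0,1$ vector $a$. □

It remains to describe the facets with $b=1$ and $b=2$. This part is already elementary in [4], and we follow the argument given there. Call two non-bridge edges of $G_a$ *equivalent* if they lie on exactly the same cycles of $G_a$. The equivalence classes are the *series classes* of $G_a$.

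**Theorem 3 ([4])** *Let $a\in\mathbb{Z}^E_+$.*

*a) The inequality $ax\ge1$ is facet-inducing for $cut(G)$ if and only if $a$ is the incidence vector of a spanning tree.*

*b) The inequality $ax\ge2$ is facet-inducing for $cut(G)$ if and only if $G_a$ is connected, its bridges have weight 2, its other edges have weight 1, and each of its series classes has at least three edges.*

*Proof.* In both cases, if the inequality induces a facet, then $G_a$ is connected, and by Observation 1 each of its edges lies in a cut of weight $b$.

For $b=1$, this makes every edge a bridge of weight 1, so $G_a$ is a spanning tree. Conversely, a spanning tree gives a valid inequality, and its one-edge cuts span $\mathbb{R}^{E_a}$.

For $b=2$, it shows that every weight is 1 or 2, and that an edge of weight 2 is a bridge. By validity, every bridge has weight 2. Conversely, these weights on a connected graph $G_a$ give a valid inequality. We now determine when it induces a facet.

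Two distinct non-bridges $e$ and $g$ form a cut if and only if they are equivalent. One direction holds because a cycle meets a cut in an even number of edges. For the other, if $e$ and $g$ are equivalent, then $g$ is a bridge of the connected graph $G_a-e$. So $\delta(S)\setminus\{e\}=\{g\}$ for some $S$, and $e\in\delta(S)$ because $g$ is not a bridge of $G_a$.

The cuts of weight 2 are therefore the single bridges and the pairs within a series class. By Observation 1, we have a facet exactly when the pairs of each class $K$ span $\mathbb{R}^K$. If $|K|\le2$, there are fewer than $|K|$ pairs. If $|K|\ge3$, they span, since for distinct $e,g,h\in K$,

$$2\chi(\{e\})=\chi(\{e,g\})+\chi(\{e,h\})-\chi(\{g,h\}).$$

This proves the second part. □

The inequality in Theorem 3b is in minimum integer form unless $G_a$ is a tree. The two conditions of [4, Theorem 5] exclude series classes of size one and of size two, respectively, so the two statements agree.

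By Theorem 2, a right-hand side $b>1$ in minimum integer form is twice one of the coefficients. Our count does not answer the closing question of [4], which asks how large $b$ can be for a given graph.
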